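# Budgeted Maximum Graph Coverage on Trees Is Fixed-Parameter Tractable for Subtrees with Few Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *budgeted maximum graph coverage* problem, the covering sets are connected subgraphs of a node weighted host graph. The problem is NP-hard already for unit cost paths in a tree. We show that for unit cost subtrees with at most $\ell$ leaves in a tree, an optimal selection of $B$ sets can be found in time $(\ell B)^{O(\ell B)}$ times a polynomial. Node weights, set sizes and frequencies are unrestricted.

For the objective "covered weight minus cost" we prove more: paths that run from a node to one of its ancestors can be used in any number without entering the parameter. In particular, weighted tree augmentation is fixed-parameter tractable in the number of chosen links that are not up-links.

We also determine how far the result on budgets extends beyond trees. Fix $\ell\ge3$ and a decidable class of connected host graphs that is closed under subdivision. The unit cost problem is fixed-parameter tractable in $B$ if the class has bounded cyclomatic number, and is W[1]-hard otherwise.

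**Keywords:** budgeted maximum coverage, tree augmentation, fixed-parameter tractability, heavy path decomposition

## 1 Introduction, Preliminaries, and Related Work

The *budgeted maximum coverage* problem asks for a subfamily of given sets that respects a cost budget and covers as much weight as possible. It can be approximated within $1-1/e$ [KMN99], and no better unless P = NP [Fei98]. Krumke, Marathe, Poensgen, Ravi and Wirth [KM⁺02] asked what is gained if the sets are connected in a simple host graph.

**Definition 1 (Budgeted Maximum Graph Cover [KM⁺02])**
*An instance of* GC *consists of a graph $G=(V,E)$, nonnegative node weights $w$, a family $F$ of connected induced subgraphs with nonnegative costs $c$, and a budget $B$. The task is to find $A\subseteq F$ with $c(A)\le B$ that maximizes the weight $w(A)$ of the union of its members.*

We write $\mathrm{GC}^{\mathrm{unit}}$ if $c\equiv1$. The prefix "$\ell$-leaf" means that all members of $F$ are trees with at most $\ell$ leaves, so that paths are the case $\ell=2$. All numbers are rational, $n=|V|$, and $N$ is the input length.

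Krumke et al. solve $\mathrm{GC}^{\mathrm{unit}}$ on paths and on cycles, for paths in a star, and on trees with bounded frequency and polynomially bounded weights. They leave open the case of paths in an arbitrary tree.

That case contains *tree augmentation*, in which the edges of a tree must be covered by given paths, called links. To see this, subdivide every edge and put the weight on the new nodes. Tree augmentation is NP-hard even with unit costs [FJ81, CJR99]. The question for exact algorithms is therefore how much of the difficulty can be confined to a parameter.

The earlier results closest to ours are the following.

- Maximum coverage is W[1]-hard in $B$ even for frequency 2 [GNW07]. It is fixed-parameter tractable (FPT) in the number of covered elements [Blä03].
- For set systems of bounded VC-dimension, which include paths in trees, there are approximation schemes whose running time is FPT in $B$ [BKL12, BCM26].
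- Weighted tree augmentation is FPT in the total number of chosen links [MV15] and in the number of leaves of the tree [Nut17]. These algorithms rely on the tree having few leaves, which is forced if few links cover all of it. No such bound holds for partial coverage.
- A link in a rooted tree is an *up-link* if it joins a node to an ancestor. Instances with up-links only are easy, also in the budgeted unit cost version [BL86]. For tree augmentation, links through the root can be admitted as well [FG⁺18].

Our main result concerns a problem that includes both $\mathrm{GC}^{\mathrm{unit}}$ on trees and weighted tree augmentation.

Let $T$ be a rooted tree. Every node counts as its own ancestor, and $T_v$ is the set of descendants of $v$. We identify subtrees with their node sets. The *top* of a subtree is its node closest to the root. A *tip* of a subtree is a node of it that has no child in it. A subtree with a single tip is a *vertical path*.

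**Definition 2 (Prize-Collecting Graph Cover on trees)**
*An instance of* PGC *consists of a rooted tree $T$ with nonnegative node weights $w$, a family $F_0$ of vertical paths, a family $F_1$ of subtrees, nonnegative costs $c$ on both families, and integers $B$ and $k$. A subfamily $A_1\subseteq F_1$ is* admissible *if it has at most $B$ members and these have at most $k$ tips in total. The task is to maximize $w(A_0\cup A_1)-c(A_0\cup A_1)$ over all $A_0\subseteq F_0$ and all admissible $A_1$.*

The size of $A_0$ is not restricted. In Section 2 we solve PGC deterministically in time $k^{O(k)}N^{O(1)}$ (Theorem 9) and derive the consequences for GC and tree augmentation. To our knowledge, no exact FPT algorithm was known even for choosing $B$ paths of maximum coverage in a tree. Section 3 treats hosts with cycles.

The main obstacle is that the chosen sets can overlap in an arbitrary pattern. Evaluating their union exactly leads to a constraint system of unbounded treewidth. We show that it suffices to compare each set with *one* other set. All remaining overlaps are accounted for in a way that never overestimates a solution and loses nothing on an optimal one.

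We use heavy path decompositions [ST83], a variant of color coding [AYZ95], and hashing modulo small primes [FKS84].

## 2 Maximum Graph Coverage on Trees

### 2.1 Pricing the Vertical Paths

We first turn PGC into a covering problem. Replace $F_0$ by the family of all single nodes and all subpaths of members of $F_0$. Such a path receives the cost of the cheapest original member containing it. For a single node $v$, we take the minimum of this cost, if it exists, and $w(v)$.

Buying $\{v\}$ at price $w(v)$ stands for leaving $v$ uncovered. Hence PGC is equivalent to finding a cheapest *cover* $A_0\cup A_1$ of $V$ with $A_1$ admissible. From now on, every subpath of a member of $F_0$ is a member of $F_0$ of no greater cost.

Let $Y$ be of the form $T_t$, or $T_t\setminus T_a$ with $a\in T_t$. Let $b(Y)$ be the least cost of covering $Y$ by members of $F_0$. We will repeatedly use the following fact: a vertical path cannot meet both $T_u$ and $T_v$ if neither of $u,v$ is an ancestor of the other.

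For nonempty $Y$, it follows that $b(Y)$ is the minimum of $c(\sigma)+\sum_{Y'}b(Y')$. Here $\sigma\subseteq Y$ ranges over the members of $F_0$ with top $t$, and $Y'$ ranges over the components of $Y\setminus\sigma$. So all values $b(Y)$ can be computed in polynomial time.

Define
$$y(v):=b(T_v)-\sum_{u\text{ child of }v}b(T_u),\qquad r(t,a):=b(T_t\setminus T_a)-y(T_t\setminus T_a).$$
Then $y(T_v)=b(T_v)$ and $r(a,a)=0$. The numbers $y(v)$ play the role of the greedy dual solution for totally balanced matrices [HKS85].

**Lemma 3**
*The functions $y$ and $r$ are nonnegative. Let $t'$ lie on the path from $t$ down to $a$, and let $Q$ be the path from $t$ to $t'$ with $t'$ excluded. Then*
$$r(t',a)\le r(t,a)+y(Q).\tag{1}$$

*Proof.* A cover of $T_v$ splits into covers of the subtrees of the children of $v$, so $y(v)\ge0$. The inequality $b(T_t)\le b(T_t\setminus T_a)+b(T_a)$ gives $r(t,a)\ge0$.

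The set $T_t\setminus T_a$ consists of $Q$, the set $T_{t'}\setminus T_a$, and some full subtrees $T_u$ attached to $Q$. Splitting a cover once more, we obtain
$$b(T_t\setminus T_a)\ge b(T_{t'}\setminus T_a)+\sum_u y(T_u).$$
Subtracting $y(T_t\setminus T_a)$ from both sides gives (1). □

### 2.2 Certificates

We now describe a cover, which may use many vertical paths, by $O(k)$ objects.

Consider a sequence of pairs $(S_i,t_i)$, $i=1,\dots,m$. Here $S_i\in F_0\cup F_1$ has top $a_i$, and $t_i$ is an ancestor of $a_i$. The *stem* $\gamma_i$ is the path from $t_i$ to $a_i$ with $a_i$ excluded, so it is empty if $t_i=a_i$. We write
$$\hat S_i:=S_i\cup\gamma_i,\qquad U:=\bigcup_iS_i,\qquad \hat U:=\bigcup_i\hat S_i .$$
Index $j$ *supports* index $i$ if $j<i$ and $S_j$ contains $t_i$ or the parent of $t_i$. An *exit* of a component $Y$ of $T-U$ is a node of $U$ whose parent lies in $Y$.

**Definition 4 (Certificate)**
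*A* certificate *is such a sequence together with node sets $C_1,\dots,C_m$, called* claims, *with the following properties.*

(C1) *For every $i$, either $t_i$ is the root or some index supports $i$.*

(C2) *The claims are pairwise disjoint, and $\gamma_i\subseteq C_i\subseteq\hat S_i$ for every $i$.*

*Its* value *is*
$$y(V)+\sum_{i=1}^m\Bigl(c(S_i)+r(t_i,a_i)-y(C_i\setminus\gamma_i)\Bigr).\tag{2}$$

The empty sequence is a certificate of value $b(V)$. Notice that the unclaimed part of one set may run through the stem of another. The next lemma shows that this does no harm.

**Lemma 5 (From certificates to covers)**
*The sets $S_1,\dots,S_m$ of a certificate can be completed to a cover by members of $F_0$ in polynomial time, such that $\sum_ic(S_i)$ plus the cost of the added paths is at most the value of the certificate.*

*Proof.* Let $Y$ be a component of $T-U$ with top $t$, and suppose that $Y$ has an exit $a$. Let $i$ be the least index with $a\in S_i$. The parent of $a$ is not in $U$, so $a=a_i$.

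We claim that $t\in\gamma_i$. Otherwise $t_i$ lies strictly below $t$ on the path to $a$. Its parent is then in $Y$, and $t_i$ itself is either in $Y$ or equal to $a$. So no index supports $i$, contradicting (C1).

The stems are disjoint, so $Y$ has at most one exit. Hence either $Y=T_t$, or $Y=T_t\setminus T_{a_i}$ with $t\in\gamma_i$. Different components of the second kind have different indices $i$.

For a component of the second kind, let $Q_Y$ be the part of $\gamma_i$ strictly above $t$. We claim that $Q_Y\subseteq U$. Otherwise, let $u$ be the lowest node of $Q_Y\setminus U$. The parent of $t$ is in $U$, so $u$ has a child $a'\in Q_Y\cap U$. Then $a'$ is an exit of the component containing $u$. By the argument above, $u$ lies in the stem of a set with top $a'\neq a_i$. This contradicts the disjointness of the stems.

Cover every component $Y$ optimally. A component of the first kind costs $y(Y)$. By (1), a component of the second kind costs at most $y(Y)+r(t_i,a_i)+y(Q_Y)$. Since $r\ge0$, the added paths cost at most
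$$y(V)-y(U)+\sum_i r(t_i,a_i)+\sum_Yy(Q_Y).$$
The sets $Q_Y$ and $C_i\setminus\gamma_i$ are pairwise disjoint subsets of $U$, and $y\ge0$. Therefore
$$y(U)\ge\sum_Yy(Q_Y)+\sum_iy(C_i\setminus\gamma_i),$$
and the lemma follows. □

For the converse we construct the sequence first. Its claims will be chosen in Section 2.3.

**Lemma 6 (From covers to sequences)**
*Let $A_0\cup A_1$ be a cover with $A_1\neq\emptyset$. There is a sequence $(S_i,t_i)$ with the following properties.*

1. *Its sets are the members of $A_1$ and at most $2|A_1|$ members of $F_0$.*
2. *It is sorted by nondecreasing depth of $t_i$ and satisfies* (C1).
3. *The stems are pairwise disjoint and disjoint from $U$. The only node of $U$ whose parent lies in $\gamma_j$ is $a_j$.*
4. $y(V)-y(U)+\sum_i\bigl(c(S_i)+r(t_i,a_i)\bigr)\le c(A_0\cup A_1)$.

*Proof.* As long as the top of some $\sigma\in A_0$ lies in another set of the cover, remove that node from $\sigma$, and discard $\sigma$ if it becomes empty. This does not increase the cost.

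Of two intersecting subtrees, one contains the top of the other. So afterwards the members of $A_0$ are pairwise disjoint, and a member of $A_0$ that meets $S\in A_1$ contains the top of $S$.

Let $Z$ be the closure of the set of tops of $A_1$ under lowest common ancestors. Then $|Z|\le2|A_1|$. As sets $S_i$ take the members of $A_1$ and those members of $A_0$ that meet $Z$. This gives property 1. Moreover, $Z\subseteq U$, every $S_i$ meets $Z$, and the remaining members of $A_0$ are disjoint from $U$.

Every exit $a$ is the top of some $S_i$, so $T_a$ meets $Z$. If a component $Y$ of $T-U$ had two exits, their lowest common ancestor would lie in $Y\cap Z$, which is empty. So each component has the form $T_t$ or $T_t\setminus T_a$.

For each component $T_t\setminus T_a$, choose one set with top $a$ and give it the stem from $t$ to $a$. All other stems are empty. This gives property 3.

The remaining members of $A_0$ cover the components separately, and so cost at least
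$$\sum_Yb(Y)=y(V)-y(U)+\sum_ir(t_i,a_i).$$
This gives property 4.

Finally, sort the sequence by the depth of $t_i$, and suppose that $t_i$ is not the root. If the parent of $t_i$ lies in some $S_j$, then $t_j$ is strictly above $t_i$, so $j$ supports $i$. Otherwise the stem $\gamma_i$ is empty and $t_i$ is an exit. Then $i$ is supported by the set that received the stem at this exit. □

### 2.3 Finding a Good Certificate

Decompose $T$ into *heavy paths* by joining each inner node to one child with the largest number of descendants. The top of a heavy path is its *head*. The heavy paths form a rooted tree in the natural way, and a path from the root meets at most $1+\log_2n$ of them.

A subtree meets a heavy path $H$ in a subpath. If this subpath is nonempty, we call its lowest node the *end* of the subtree on $H$.

Number the heavy paths by distinct integers from $\{1,\dots,n\}$. For a prime $q$, the *residue* of a heavy path is its number modulo $q$. Put
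$$K:=3k,\qquad M:=K(1+\lceil\log_2n\rceil).$$

**Templates** A *template* consists of the following data.

- A length $m\le K$. For each index $i\le m$, the template prescribes one of the families $F_0,F_1$ and a number of tips. The prescriptions for $F_1$ must respect the bounds $B$ and $k$.
- For each index $i$, either a *pointer* $j(i)<i$ or no pointer.
- One of the first $M^2\lceil\log_2n\rceil+1$ primes $q$, and a map $\mu$ from at most $7K$ residues modulo $q$ to $\{1,\dots,m\}$.
- A set of indices with pointers, called *followers*, and a residue $q_i$ for each follower $i$. The followers with a common residue form a *chain* $i_1<\dots<i_s$. We require $j(i_{p+1})=i_p$ for $1\le p<s$.

The template defines a labeling $\lambda$ of the heavy paths. Given $H$, take its nearest ancestor, possibly $H$ itself, whose residue lies in the domain of $\mu$. The label $\lambda(H)$ is the value of $\mu$ on that residue. If there is no such ancestor, $H$ is unlabeled.

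Consider a sequence $(S_i,t_i)$ of length $m$, and let $H_i$ be the heavy path containing $t_i$. We define the claim $C_i$ to consist of

- all nodes of $\hat S_i$ on heavy paths with label $i$, and
- if $i$ is a follower, all nodes of $\hat S_i\cap H_i$ strictly below the end of $\hat S_{j(i)}$ on $H_i$.

The sequence *fits* the template if the following conditions hold for every $i$.

(T1) The set $S_i$ belongs to the prescribed family and has the prescribed number of tips. If $i$ has a pointer, then $j(i)$ supports $i$. Otherwise $t_i$ is the root.

(T2) If $i$ is a follower, then $H_i$ has residue $q_i$, the set $\hat S_{j(i)}$ meets $H_i$, and $\hat S_i$ ends on $H_i$ strictly below $\hat S_{j(i)}$. Moreover, $\lambda(H_i)=j(i)$ if $i$ is the first member of its chain, and $H_{j(i)}=H_i$ otherwise.

(T3) $\gamma_i\subseteq C_i$.

**Lemma 7**
*A sequence that fits a template forms a certificate with the claims above, and its members from $F_1$ are admissible. For a given template, one can find a fitting sequence of least value, or decide that there is none, in polynomial time.*

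*Proof.* Only the disjointness of the claims needs an argument. Fix a heavy path $H$. Its nodes can be claimed only by $\lambda(H)$ and by followers $i$ with $H_i=H$.

Such followers have the same residue, so they belong to one chain. If there are any, (T2) shows that this entire chain lies on $H$ and that its first member points to $\lambda(H)$. Starting with $\lambda(H)$ and continuing along the chain, the ends on $H$ descend strictly. Each follower claims only nodes below the previous end. So the claims are disjoint on $H$.

The conditions on index $i$ and the $i$-th term of (2) depend only on the pairs with indices $i$ and $j(i)$. The pointers form a forest, and each pair has polynomially many possible values. Dynamic programming from the leaves of this forest finds the minimum. □

**Lemma 8**
*Let $A_0\cup A_1$ be a cover with $A_1$ nonempty and admissible. The sequence of Lemma 6 fits some template, and the resulting certificate has value at most $c(A_0\cup A_1)$.*

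*Proof.* The sequence has at most $K$ members and at most $K$ tips in total. By (C1) and induction on $i$, the set $\hat U$ is closed under taking ancestors. Call a heavy path *relevant* if it meets $\hat U$. There are at most $M$ relevant paths.

*Labels.* For a relevant path $H$, consider the indices $i$ for which $\hat S_i$ contains the head of $H$. Among those whose end on $H$ is lowest, let $\lambda^*(H)$ be the least.

Call $H$ *special* if it contains some $t_i$, a tip of some $S_i$, or a node with at least two children in $\hat U$. Every tip of $\hat U$ is a tip of some $S_i$, so there are at most $3K$ special paths. The heavy path containing the root is one of them. The tree of relevant paths has at most $K$ leaves, so the special paths have at most $4K$ relevant children in total. *Mark* the special paths and their relevant children.

Let $H'$ be relevant and unmarked, and let $H$ be its parent. Neither is special. Hence $\hat U$ runs through $H$ and then $H'$ without branching, and no $\hat S_i$ has its top or a tip there. So every $\hat S_i$ either contains all of $\hat U\cap(H\cup H')$ or avoids it. It follows that $\lambda^*(H')=\lambda^*(H)$.

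The product of the pairwise differences of the numbers of the relevant paths is nonzero and has absolute value at most $n^{M^2}$. So one of the permitted primes $q$ does not divide it. For this prime the relevant paths have distinct residues. Let $\mu$ send the residue of each marked path $H$ to $\lambda^*(H)$. Then $\lambda=\lambda^*$ on all relevant paths.

*Followers.* Fix a relevant path $H$. A set $\hat S_i$ that meets $H$ either contains the head of $H$, or has its top $t_i$ on $H$ strictly below the head. The sets of the first kind precede those of the second kind in the sequence.

Start with $j:=\lambda(H)$ and scan the indices $i$ of the second kind in increasing order. If $\hat S_i$ ends on $H$ strictly below $\hat S_j$, make $i$ a follower with pointer $j$ and with the residue of $H$, and put $j:=i$. Thus, whenever an index $i$ is scanned, $\hat S_j$ has the lowest end on $H$ among the sets with index less than $i$.

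Suppose that $i$ becomes a follower with pointer $j$. The parent of $t_i$ lies in $\hat U$, and every $\hat S_l$ containing it has $l<i$. Therefore $\hat S_j$ ends at or below this parent, and the claims on $H$ leave no gap.

We check that $j$ supports $i$. There are two cases.

- Suppose $t_j=t_i$. This node lies in both $\hat S_i$ and $\hat S_j$. By property 3 of Lemma 6 it lies in no stem, so it belongs to $S_j$.
- Suppose $t_j$ is strictly above $t_i$. Then $\hat S_j$ contains the parent of $t_i$. If this parent is in $S_j$, we are done. If it is in $\gamma_j$, it is not in $U$, and (C1) gives $t_i\in U$. Property 3 then gives $t_i=a_j\in S_j$.

Each remaining index $i$ receives no pointer if $t_i$ is the root, and points to any supporting index otherwise. We prescribe the families and the numbers of tips that actually occur. Conditions (T1) and (T2) now hold.

*Value.* On each relevant path $H$, the claims cover all of $\hat U\cap H$. A node of $\gamma_i$ lies in no $\hat S_j$ with $j\ne i$, so it is claimed by $i$. This gives (T3), and it shows that the sets $C_i\setminus\gamma_i$ partition $U$. The bound on the value is now property 4 of Lemma 6. □

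**Theorem 9 (Solving PGC)**
PGC *can be solved deterministically in time $k^{O(k)}N^{O(1)}$.*

*Proof.* Apply Lemma 7 to every template, including the empty one. Keep a certificate of least value and complete it by Lemma 5. By Lemma 8, the resulting cover is optimal. The empty certificate accounts for covers with $A_1=\emptyset$.

We may assume $k\ge2$ and $n\ge 4$. Every permitted prime is bounded by $(k\log n)^{O(1)}$, so there are $(k\log n)^{O(k)}$ templates. The inequality $(x/k)^k\le e^x$ for $x\ge0$ gives $(\log n)^k\le k^kn^{O(1)}$, and the time bound follows. □

### 2.4 Unit Costs, General Costs, and Tree Augmentation

A subtree with at most $\ell$ leaves has at most $\ell$ tips, whichever root is chosen. We apply Theorem 9 with $F_0=\emptyset$, $F_1=F$, zero costs, and $k=\ell B$.

**Corollary 10 (Solving $\ell$-leaf $\mathrm{GC}^{\mathrm{unit}}$ on trees)**
*On trees, $\ell$-leaf $\mathrm{GC}^{\mathrm{unit}}$ can be solved in time $(\ell B)^{O(\ell B)}N^{O(1)}$.* □

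**Corollary 11 (Approximating general cost GC on trees)**
*Consider $\ell$-leaf* GC *on trees with general costs, where at most $s$ sets may be selected. For every $\varepsilon>0$, a $(1-\varepsilon)$-approximation can be found in time $(\ell s)^{O(\ell s)}(N/\varepsilon)^{O(1)}$.*

*Proof.* Discard the sets that exceed the budget, and give weight zero to the nodes that lie in no remaining set. Let $W$ be the largest node weight. We may assume $W>0$ and $s\ge1$, so the optimum is at least $W$. Replace $w(v)$ by $\lfloor nw(v)/(\varepsilon W)\rfloor$. In the original units, this loses at most $\varepsilon W$.

Start from $F_0=\emptyset$ and $F_1=F$, with at most $s$ sets and $\ell s$ tips. The preprocessing of Section 2.1 yields the single nodes at cost $w$, so $y=w$ and $r=0$. The value (2) is the cost of the members from $F_1$ plus an integer *penalty* of polynomial size.

By Lemma 5, the penalty bounds the weight that these members leave uncovered. By Lemma 8, every admissible selection occurs in a fitting sequence whose penalty is at most its uncovered weight. Let the dynamic program of Lemma 7 record the least cost for each penalty. Return a selection of least penalty among those within the budget. □

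**Corollary 12 (Weighted tree augmentation)**
*Given a rooted tree, links with nonnegative costs, and an integer $p\ge 2$, a cheapest augmentation that uses at most $p$ links other than up-links can be found in time $p^{O(p)}N^{O(1)}$, if one exists.*

*Proof.* Subdivide every edge by a node whose weight exceeds the total link cost, and give the original nodes weight zero. Put the up-links into $F_0$ and the other links into $F_1$. Apply Theorem 9 with $B=p$ and $k=2p$. □

In particular, a weighted tree augmentation instance is solved in polynomial time if some optimal solution has $O(\log n/\log\log n)$ links that are not up-links, however many up-links it has.

## 3 Maximum Graph Coverage on Graphs with Cycles

The *cyclomatic number* of a connected graph is $|E|-|V|+1$.

### 3.1 Bounded Cyclomatic Number

We need a slight extension of Theorem 9.

**Lemma 13**
*Theorem 9 remains true if each member of $F_1$ is given as a union of two subtrees, the first of which contains the root, and the tips of both parts are counted.*

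*Proof.* Treat the parts as separate sets, and charge the cost to the second part. A template now also pairs each index of a first part with an index of a second part. There are at most $B$ pairs, and we require paired sets to come from the same member of $F_1$. Lemmas 5, 6 and 8 are unaffected.

The index of a first part has $t_i$ equal to the root, so the template of Lemma 8 gives it no pointer. We consider only such templates, and direct each pairing constraint away from the first part. Every index then has at most one outgoing constraint. Hence each component of the constraint graph contains at most one cycle.

Solve each component separately. If it has a cycle, try all values for one index on the cycle and run the dynamic program on the remaining forest. □

**Theorem 14 (Solving $\ell$-leaf $\mathrm{GC}^{\mathrm{unit}}$ on hosts with few cycles)**
*On connected hosts of cyclomatic number $f\ge1$, $\ell$-leaf $\mathrm{GC}^{\mathrm{unit}}$ can be solved in time $(\ell B)^{O(\ell B)}N^{O(f)}$.*

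*Proof.* The *core* of $G$ is obtained by repeatedly deleting nodes of degree one. The components of the deleted part are *pendant trees*, each attached to the core by one edge.

Let $X$ be the set of nodes of degree at least 3 in the core. If the core is a cycle, let $X$ consist of one of its nodes. Then $|X|\le2f$, and deleting $X$ from the core leaves at most $3f$ paths, called *threads*.

A set that meets $X$ meets each thread only in subpaths starting at the ends of the thread. From an optimal solution we guess

- one set containing each covered node of $X$, and
- for each end of each thread, a set that meets $X$ and covers a longest subpath starting at that end, if there is one.

These are at most $8f$ sets. They cover every core node that the optimal solution covers by a set meeting $X$. Select them, reduce the budget accordingly, and give their nodes weight zero.

Build a tree from the threads, the pendant trees, and a new root $\rho$ of weight zero. Join $\rho$ to one end of each thread. Also join $\rho$ to the node of each pendant tree that was adjacent to the core.

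Replace each $S\in F$ by two parts as follows.

- If $S$ lies within a pendant tree, the parts are $\{\rho\}$ and $S$.
- Otherwise the first part consists of $\rho$ and the nodes of $S$ outside the core. If $S$ meets $X$, the second part is $\{\rho\}$. If not, $S$ meets the core in a subpath of one thread, and this subpath is the second part.

The two parts have at most $\ell+2$ tips together. Apart from $\rho$, each new set is contained in the old one. For the correct guess, the optimal solution loses no node of positive weight. Lemma 13 completes the proof. □

### 3.2 Hardness for Unbounded Cyclomatic Number

In a tree, a set has only one top, which is why one comparison per set sufficed. With many cycles, every leaf of a set can be compared with a leaf of another set. The following reduction exploits this. It uses the grid pattern of inequalities from [MS14], and resembles the reductions for multiple-interval problems in [FH⁺09].

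**Theorem 15 (Hardness of 3-leaf $\mathrm{GC}^{\mathrm{unit}}$)**
*Let $\Gamma$ be a decidable class of connected graphs that is closed under subdividing edges and has unbounded cyclomatic number. Then 3-leaf $\mathrm{GC}^{\mathrm{unit}}$ on $\Gamma$ is W[1]-hard with parameter $B$, even for weights in $\{0,1\}$.*

*Proof.* We reduce from Clique. Let the input graph have nodes $1,\dots,\nu$, and let $h\ge2$ be the size of the clique sought.

Define a digraph $D$ with nodes $u_{ij}$ and $v_{ij}$ for $i,j\in\mathbb Z_h$. It has *middle arcs* $u_{ij}\to v_{ij}$, *row arcs* $v_{ij}\to u_{i,j+1}$, and *column arcs* $v_{ij}\to u_{i+1,j}$. Every node is incident with one arc of each kind.

In time depending only on $h$, find a graph in $\Gamma$ of cyclomatic number at least $3h^2$. Fix a spanning tree $R$ of it. Subdivide every edge outside $R$ by $L:=(\nu+1)^2$ new nodes, numbered $1,\dots,L$ along the edge. Assign a different subdivided edge to each arc of $D$. The new nodes on the assigned edges have weight one, and all other nodes have weight zero.

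Call a pair $(x,z)\in\{1,\dots,\nu\}^2$ *allowed* at $(i,j)$ if either $i=j$ and $x=z$, or $i\ne j$ and $x,z$ are adjacent.

For each $d\in\{u_{ij},v_{ij}\}$ and each pair $(x,z)$ allowed at $(i,j)$, we create one set belonging to $d$. It assigns the *values* $x$, $(\nu+1)z$ and $x+(\nu+1)z$ to the row, column and middle arc at $d$, respectively. It consists of

- the nodes $1,\dots,g$ for each arc of value $g$ leaving $d$,
- the nodes $g+1,\dots,L$ for each arc of value $g$ entering $d$, and
- the smallest subtree of $R$ that connects these three subpaths.

All values satisfy $1\le g<L$, so this set induces a tree with three leaves. The budget is $B:=2h^2$.

Suppose that $B$ sets cover all the weight. For each arc, node 1 lies only in sets belonging to its tail. So exactly one set is chosen for each node of $D$.

On each arc, the value chosen at the tail is at least the value chosen at the head. At each node of $D$, the values on the entering arcs and on the leaving arcs have the same sum. Summing over all arcs shows that every one of these inequalities is an equality.

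The value of a middle arc determines $(x,z)$. Hence there are $x_i$ and $z_j$ such that the pair chosen at both $u_{ij}$ and $v_{ij}$ is $(x_i,z_j)$. Since these pairs are allowed, $x_i=z_i$ for all $i$, and the nodes $x_i$ form a clique of size $h$.

Conversely, given such a clique, the sets for the pairs $(x_i,x_j)$ cover all the weight. □

**Corollary 16 (Classification of host classes)**
*Fix $\ell\ge3$ and a decidable class $\Gamma$ of connected graphs that is closed under subdividing edges. Then $\ell$-leaf $\mathrm{GC}^{\mathrm{unit}}$ on $\Gamma$ is FPT in $B$ if $\Gamma$ has bounded cyclomatic number, and is W[1]-hard otherwise.* □

## 4 Conclusion and Open Problems

Table 1 summarizes the results for unit costs. The bound on the number of leaves cannot be dropped. By the star construction of [KM⁺02], subtrees of a star encode arbitrary instances of Set Cover, which is W[2]-hard.

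| covering sets | trees | bounded cyclomatic number | unbounded cyclomatic number |
|---|---|---|---|
| paths | FPT [*Corollary 10*] | FPT [*Theorem 14*] | not classified |
| at most $\ell$ leaves, $\ell\ge3$ fixed | FPT [*Corollary 10*] | FPT [*Theorem 14*] | W[1]-hard [*Theorem 15*] |

Table 1: Complexity of $\mathrm{GC}^{\mathrm{unit}}$ with parameter $B$ on connected hosts. The last column refers to decidable classes closed under subdivision.

Three questions remain open.

1. Can the factor $k^{O(k)}$ in Theorem 9 be reduced to $2^{O(k)}$?
2. Theorem 9 exempts vertical paths from the parameter only when their costs appear in the objective. Under a hard budget, our parameter counts all selected sets. Is $\mathrm{GC}^{\mathrm{unit}}$ for paths in a tree FPT in the number of selected paths that are not vertical?
3. Which host classes with many cycles are tractable when all covering sets are paths?
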